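\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Poisson}{Poisson}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\ba}{{\mathbf a}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bD}{{\bm \Delta}}
\newcommand{\ws}{{\mathbf w}^\star}
\newcommand{\wh}{\widehat{\mathbf w}}
\newcommand{\lh}{\overline{\lambda}_h}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\amax}{a_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof and a Correction of the Error Bound
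for Sparse Poisson Maximum Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider independent Poisson counts whose means are affine in an unknown sparse nonnegative vector. The main theorem of Rohban, Motamedvaziri and Saligrama (arXiv:1501.05200) bounds the $\ell_2$ error of the $\ell_1$ constrained Maximum Likelihood (ML) decoder in this model. We show that the theorem is false as printed: it lacks a logarithm of the dimension $p$, and it has the wrong power of the largest matrix entry $\amax$. We then give a short elementary proof of the corrected theorem, with no added hypothesis. The proof uses one algebraic identity and Chernoff's bound at the vertices of a simplex. It also removes the restriction on the confidence level and the logarithm of the ratio of the extreme rates. The printed inequality, with its constants, follows whenever $\amax\ge1$ and $p\le10^{22}$. A lower bound valid for all estimators shows that the new factor $\sqrt{\log p}$ has the right order.
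\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the recovery of a sparse vector $\ws\in\mathbb R_+^p$ from independent counts
$$y_i\sim\Poisson(\lambda_{0,i}+\ba_i^\top\ws),\qquad 1\le i\le n.$$
The background rates $\lambda_{0,i}$, the sensing matrix $\bA$ with rows $\ba_i^\top$, and the amplitude $s=\|\ws\|_1$ are known. The vector $\ws$ has $k$ nonzero entries, and $p$ may be far larger than $n$. Rohban, Motamedvaziri and Saligrama \cite{RMS} use this model for explosive identification and online marketing, and they estimate $\ws$ by the $\ell_1$ constrained ML decoder $\wh$.

Their main result \cite[Theorem 1]{RMS} is the following assertion, in notation that we recall in Section~\ref{PS}.\footnote{All references to \cite{RMS} are to the arXiv text. We have not compared it with the later journal version.} If $\bA$ has positive entries and satisfies the Restricted Eigenvalue condition RE$(k,\gamma_k)$, then with probability at least $1-\zeta$,
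\begin{multline}\label{printed}
\|\wh-\ws\|_2\le\frac{54\lmax\amax^2}{\gamma_k}
\Bigl(3+\log\frac{\lmax}{\lmin}\Bigr)\\
\times\sqrt{\frac{k\log(2/\zeta)}{\lh n}},
\end{multline}
provided that
\begin{equation}\label{range}
\zeta\ge2\exp\Bigl(-\frac{n\lmin\min(1,\lmin)}{4\lh}\Bigr).
\end{equation}
Our aim is a simple proof of this theorem. The statement has to be corrected first, because it is false in this generality.

\noindent{\bf Dependence on Dimension and Units:}
The argument in \cite{RMS} rests on the claim that $\frac1n\sum_i|y_i/\E y_i-1|$ is of order $n^{-1/2}$ \cite[Lemma 5 and Corollary 2]{RMS}. When all rates equal $1$, this average converges to $\E|y_1-1|=2/e$. Bernstein's inequality controls the absolute value of a centered sum, and does not apply to the sum of absolute values. No other argument can close the gap. In Section~\ref{LB} we show that \eqref{printed} fails for every estimator when $p$ is very large, and that it can be made to fail in a fixed dimension by changing the units of $\ws$.

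Theorem~\ref{thm:main} makes the two changes that these examples call for. It has $\log(5p^2/\zeta)$ in place of $\log(2/\zeta)$, and $\amax$ in place of $\amax^2$. In the other respects it is stronger than the printed statement: condition \eqref{range} is dropped, and the factor $54(3+\log(\lmax/\lmin))$ becomes $13$.

\noindent{\bf Source of the Simplification:}
The Poisson log likelihood has a random, nonquadratic remainder, and the usual approach must control this remainder uniformly in the parameter. We work with the first order condition at $\wh$ instead. It contains no logarithm, and its random part is bounded by a product of two affine functions of $\wh$. Such a product is controlled by finitely many fixed linear statistics of the counts. We therefore need no strong convexity lemma, localization, moment estimates or empirical process theory.

Section~\ref{PS} fixes the notation, Section~\ref{OA} states the results, and Section~\ref{CO} concludes. Complete proofs are in Section~\ref{AP}.

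\subsection{Related Work}
The closest work is \cite{RMS} itself, whose proof runs through six lemmas and a corollary. It adapts the restricted strong convexity framework of Negahban et al.\ \cite{NRWY}. An earlier paper by the same three authors \cite{MRS} states a slower rate for the same decoder.

For linear Poisson rates under flux constraints, Jiang, Raskutti and Willett \cite{JRW} obtain minimax rates that contain a logarithm of the dimension, so the need for such a factor is to be expected. Their upper bound is for a likelihood with an $\ell_0$ type penalty. Hunt et al.\ \cite{HRRSW} and Li and Raskutti \cite{LR} analyze $\ell_1$ penalized least squares. The noise enters that loss linearly, so the difficulty described above does not arise, and their results do not cover the ML decoder.

The nearest analysis of a likelihood that we know, apart from \cite{RMS,MRS}, is due to Dalalyan and Sebbar \cite{DS}. They estimate the weights of a mixture density by ML over a simplex. Their Proposition~1 gives an $\ell_2$ error of order $\sqrt{k\log(p/\zeta)/n}$ when the component densities are bounded above and below, with a constant cubic in the ratio of the two bounds. Their proof combines strong convexity with a bound on the maximum of an empirical process. Ours uses neither, and it depends on the small rates only through the harmonic mean.

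Several of our ingredients are standard. First order conditions are a classical tool for mixture likelihoods \cite{Lindsay}. The reduction to vertices is a form of the familiar bound on a quadratic form by its largest entry and the $\ell_1$ norm of its argument, used for example in \cite{vdGB}. Chernoff bounds for linear statistics of Poisson counts appear in \cite[Lemma 1]{HRRSW} and many other places. The last step is the usual cone argument \cite{BRT}, which \cite{RMS} also uses. What we add is the pair of bounds \eqref{key} and their use at large and small rates, which makes these elementary tools sufficient.

\section{Definitions and Problem Setup}\label{PS}
\noindent{\bf Problem Definition:}
Write $\lambda_i(\bw):=\lambda_{0,i}+\ba_i^\top\bw$, where $\lambda_{0,i}\ge0$ and $\ba_i\in\mathbb R_+^p$. The counts $y_i\sim\Poisson(\lambda_i(\ws))$ are independent, and $\ws\in\mathbb R_+^p$ has $\|\ws\|_1=s>0$ and $\|\ws\|_0=k$. We assume $\lambda_i(\ws)>0$ for all $i$, which is automatic when the entries of $\bA$ are positive. As in \cite{RMS}, put
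\begin{align*}
\amax&:=\max_{i,j}a_{i,j}, &
\lmax&:=\max_i\lambda_{0,i}+\amax s,\\
\lmin&:=\min_i\lambda_i(\ws), &
\lh&:=\Bigl(\frac1n\sum_{i=1}^n\frac1{\lambda_i(\ws)}\Bigr)^{-1}.
\end{align*}
The standard basis of $\mathbb R^p$ is $\be_1,\dots,\be_p$.

\noindent{\bf Likelihood Function:}
Up to an additive constant, the normalized negative log likelihood is
$$Q(\bw):=\frac1n\sum_{i=1}^n\bigl(\lambda_i(\bw)-y_i\log\lambda_i(\bw)\bigr).$$
Here $0\log0=0$, and $Q(\bw)=+\infty$ if $\lambda_i(\bw)=0<y_i$ for some $i$.

\begin{definition}[Restricted Eigenvalue condition]
Let $\gamma_k>0$. We say that $\bA$ satisfies RE$(k,\gamma_k)$ if
$$\frac1n\|\bA\bx\|_2^2\ge\gamma_k\|\bx\|_2^2$$
whenever $\|\bx_{S^c}\|_1\le\|\bx_S\|_1$ for some set $S$ of at most $k$ coordinates.
\end{definition}

\section{Main Results}\label{OA}

\subsection{Upper Bound on $\ell_2$ Error}
The decoder is any minimizer
\begin{equation}\label{decoder}
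\wh\in\argmin_{\bw\in\mathbb R_+^p,\ \sum_jw_j\le s}Q(\bw).
\end{equation}
One exists, since $Q$ is lower semicontinuous and the feasible set is compact.

\begin{theorem}\label{thm:main}
Let $\bA$ satisfy RE$(k,\gamma_k)$ and let $0<\zeta<1$. With probability at least $1-\zeta$, every minimizer in \eqref{decoder} satisfies
$$\|\wh-\ws\|_2\le\frac{13\lmax\amax}{\gamma_k}
\sqrt{\frac{k\log(5p^2/\zeta)}{\lh n}}.$$
\end{theorem}

The constant is small enough to recover the printed inequality over a wide range of parameters.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, inequality \eqref{printed} holds with probability at least $1-\zeta$ whenever
\begin{equation}\label{cond}
\log\frac{5p^2}{\zeta}\le17\amax^2
\Bigl(3+\log\frac{\lmax}{\lmin}\Bigr)^2\log\frac2\zeta.
\end{equation}
This is the case if $\amax\ge1$ and $p\le(2/\zeta)^{75}$. In particular, it is the case for all $0<\zeta<1$ if $\amax\ge1$ and $p\le10^{22}$.
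\end{corollary}

\noindent{\bf Mean Squared Error:}
Since $\zeta$ is unrestricted, we may put $\zeta=e^{-\tau}$ and integrate over $\tau>0$. For any measurable choice of minimizer this gives
$$\E\|\wh-\ws\|_2^2\le
\frac{169\lmax^2\amax^2\,k\log(5ep^2)}{\gamma_k^2\,\lh n}.$$

\noindent{\bf Rates of Comparable Size:}
If $\amax$ is bounded and both $\lmax$ and $\lh$ are of order $s$, the error is $\mathcal O\bigl(\gamma_k^{-1}\sqrt{sk\log(5p^2/\zeta)/n}\bigr)$. The dependence on $s$, $k$ and $n$ is the one announced in \cite{RMS}.

\noindent{\bf Additional Constraints:}
The proof applies unchanged if $Q$ is minimized over a closed convex subset of the feasible set that contains $\ws$, such as the face $\sum_jw_j=s$.

\noindent{\bf Brief Proof Outline:}
The first order condition involves the ratios $(\mu-\lambda)/\mu$, where $\lambda$ is a true rate and $\mu$ is the fitted one. We bound each ratio by a quadratic in $\mu$, or simply by $1$ if $\lambda$ is very small. Expanding $\wh$ in the vertices of the simplex leaves $p(p+1)+1$ linear statistics with nonrandom coefficients. Chernoff's bound controls these, and the RE condition finishes the proof.

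\subsection{Minimax Lower Bound and Failure of the Printed Bound}\label{LB}

\begin{theorem}\label{thm:lower}
Let $p\ge2$, $n\ge10^5\log p$ and $s=(\log p)/(2n)$. There is a matrix $\bA\in\{1/3,1\}^{n\times p}$ with $\amax=1$ that satisfies RE$(1,1/18)$ and has the following property. For any background rates and any estimator $\widetilde\bw$, some $\ws\in\{s\be_1,\dots,s\be_p\}$ has
$$\Pr\Bigl(\|\widetilde\bw-\ws\|_2\ge\sqrt{\frac{s\log p}{8n}}\Bigr)
\ge1-\frac1{\sqrt p}.$$
\end{theorem}

\noindent{\bf The Logarithm of the Dimension Is Necessary:}
In Theorem~\ref{thm:lower}, take $\lambda_{0,i}=0$ and $n=\lceil10^5\log p\rceil$. Fix $\zeta\in(0,1)$ and let $p\to\infty$. We have
$$s/3\le\lmin\le\lh\le\lmax=s<1.$$
The fraction in \eqref{range} is thus at least $ns/36=(\log p)/72$, so \eqref{range} holds for large $p$. The right side of \eqref{printed} is $\mathcal O(\sqrt{s/n})$. Hence, for every estimator and a suitable $\ws$, inequality \eqref{printed} fails with probability tending to one. On the same instances Theorem~\ref{thm:main} gives $\mathcal O(\sqrt{s\log p/n})$, which matches Theorem~\ref{thm:lower} up to a constant.

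\noindent{\bf The Power of $\amax$ Is Forced:}
Replace $(\bA,\ws,s)$ by $(\epsilon\bA,\ws/\epsilon,s/\epsilon)$. This preserves the law of the counts, the quantities $\lmax,\lmin,\lh$, and the ratio $\amax^2/\gamma_k$. It therefore preserves \eqref{range} and the right side of \eqref{printed}, while it multiplies the error by $1/\epsilon$. Letting $\epsilon\to0$, the printed theorem would imply $\Pr(\wh=\ws)\ge1-\zeta$.

This is false already for $p=k=s=1$, $a_{i,1}=1$ and $\lambda_{0,i}=0$. There $\wh=\min(1,\frac1n\sum_iy_i)$, so $\Pr(\wh=\ws)\to1/2$ by the central limit theorem, while $\zeta=1/4$ satisfies \eqref{range} for $n\ge9$. The bound in Theorem~\ref{thm:main} scales as $1/\epsilon$, as the error does.

\section{Conclusions}\label{CO}
We gave an elementary proof of an $\ell_2$ error bound for the $\ell_1$ constrained Poisson ML decoder, under the hypotheses of \cite{RMS} and at every confidence level. The inequality printed in \cite{RMS} is false in general and true under \eqref{cond}. The corrected bound keeps its dependence on amplitude, sparsity and sample size, and both corrections are necessary.

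\section{Appendix A}\label{AP}

\subsection{Proof of Theorem \ref{thm:main}}
Write $\bD:=\wh-\ws$, $\lambda_i:=\lambda_i(\ws)$, $\mu_i:=\lambda_i(\wh)$, and
$$u_i:=\mu_i-\lambda_i=\ba_i^\top\bD,\qquad g_i:=u_i(1-u_i/\lmax).$$
Define the nonrandom quantities
$$t:=\log\frac{5p^2}{\zeta},\qquad
V:=\sum_i\frac1{\lambda_i}=\frac n{\lh},\qquad
\theta:=\sqrt{\frac tV},$$
and let $D:=\{i:\lambda_i<\theta\}$ index the small rates.

\medskip\noindent{\bf First Order Condition:}
As $Q(\wh)\le Q(\ws)<\infty$, we have $\mu_i>0$ whenever $y_i>0$. The derivative of $Q$ at $\wh$ in the feasible direction $-\bD$ is nonnegative, that is,
$$\sum_iu_i\le\sum_{i:\,y_i>0}y_i\frac{u_i}{\mu_i}.$$
In the last sum $0<\mu_i\le\lmax$, so
\begin{equation}\label{key}
\frac{u_i}{\mu_i}=\frac{u_i-u_i^2/\mu_i}{\lambda_i}\le\frac{g_i}{\lambda_i}
\qquad\text{and}\qquad\frac{u_i}{\mu_i}\le1.
\end{equation}
Use the first bound outside $D$ and the second on $D$, and subtract $\sum_ig_i$ from both sides:
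\begin{equation}\label{basic}
\frac{\|\bA\bD\|_2^2}{\lmax}\le
\sum_{i\notin D}g_i\Bigl(\frac{y_i}{\lambda_i}-1\Bigr)
+\sum_{i\in D}(y_i-g_i).
\end{equation}

\medskip\noindent{\bf Reduction to Vertices:}
Write $\wh=\sum_{l=0}^p\pi_l\bv_l$ as a convex combination of $\bv_0={\mathbf 0}$ and $\bv_l=s\be_l$, $1\le l\le p$. Expanding the two factors of $g_i$ gives
$$g_i=2\amax\sum_{j=1}^p\sum_{l=0}^p\Delta_j\pi_l\,c_i^{jl},$$
where
$$c_i^{jl}:=\frac{a_{i,j}}{2\amax}
\Bigl(1-\frac{\ba_i^\top\bv_l-\ba_i^\top\ws}{\lmax}\Bigr).$$
These coefficients are nonrandom. They lie in $[0,1]$, because $\ba_i^\top\bv_l$ and $\ba_i^\top\ws$ lie in $[0,\lmax]$. With
$$Z_{jl}:=\sum_{i\notin D}c_i^{jl}\Bigl(\frac{y_i}{\lambda_i}-1\Bigr),
\qquad Y:=\sum_{i\in D}y_i,$$
inequality \eqref{basic} yields
\begin{equation}\label{vertex}
\frac{\|\bA\bD\|_2^2}{\lmax}\le
2\amax\|\bD\|_1\Bigl(\max_{j,l}|Z_{jl}|+|D|\Bigr)+Y.
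\end{equation}

\medskip\noindent{\bf Chernoff Bound:}
We have $|D|\le\sum_i\theta/\lambda_i=\theta V$, and so $\E Y\le\theta|D|\le\theta^2V=t$. Recall that $\E e^{xy_i}=\exp(\lambda_i(e^x-1))$, and that $e^x-1-x\le x^2$ for $|x|\le1$. Apply this with $x=\pm\theta c_i^{jl}/\lambda_i\in[-1,1]$ for $i\notin D$, and with $x=1$ for $i\in D$. By independence,
$$\E e^{\pm\theta Z_{jl}}\le e^{\theta^2V}=e^t,\qquad\E e^Y\le e^{2t}.$$
By Markov's inequality, each of the events $\{Z_{jl}>2\theta V\}$, $\{-Z_{jl}>2\theta V\}$ and $\{Y>3t\}$ has probability at most $e^{-t}$. There are $2p(p+1)+1\le5p^2$ of them, so with probability at least $1-\zeta$ none occurs. In that case, as $\theta V=\sqrt{tV}$, inequality \eqref{vertex} gives for every minimizer
\begin{equation}\label{pred}
\frac{\|\bA\bD\|_2^2}{\lmax}\le6\amax\sqrt{tV}\,\|\bD\|_1+3t.
\end{equation}

\medskip\noindent{\bf Restricted Eigenvalue Condition:}
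Let $S$ be the support of $\ws$. Since $\Delta_j\ge0$ outside $S$ and $\sum_j\Delta_j\le0$, we have $\|\bD_{S^c}\|_1\le\|\bD_S\|_1$. With $\delta:=\|\bD\|_2$, it follows that $\|\bD\|_1\le2\sqrt k\,\delta$ and $\|\bA\bD\|_2^2\ge n\gamma_k\delta^2$. Put
$$R:=\frac{\lmax\amax}{\gamma_k}\sqrt{\frac{kt}{\lh n}}.$$
Then \eqref{pred} gives
$$\delta^2\le12R\delta+\frac{3t\lmax}{n\gamma_k}\le12R\delta+3R^2.$$
The last step uses $k\ge1$, $\lh\le\lmax$ and $\gamma_k\le\amax^2$, the third of which follows from the RE condition at $\be_1$. Hence $\delta\le(6+\sqrt{39})R\le13R$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor}}
As $13^2\cdot17\le54^2$, condition \eqref{cond} makes the bound of Theorem~\ref{thm:main} at most the right side of \eqref{printed}. Let $L:=\log(2/\zeta)>\log2$. If $p\le(2/\zeta)^{75}$, then
$$\log(5p^2/\zeta)=\log(5/2)+L+2\log p\le153L.$$
If $\amax\ge1$, the right side of \eqref{cond} is at least $17\cdot9L=153L$. Finally, $(2/\zeta)^{75}>2^{75}>10^{22}$. \hfill$\square$

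\subsection{Proof of Theorem \ref{thm:lower}}
We use the standard random construction of an incoherent matrix, followed by a change of measure. Let $\bb_0\in\mathbb R^n$ be the vector of ones, and draw $\bb_1,\dots,\bb_p$ independently and uniformly from $\{-1,1\}^n$. For $j\ne l$, the product $\bb_j^\top\bb_l$ is a sum of $n$ independent uniform signs, so Hoeffding's inequality gives
$$\Pr\bigl(|\bb_j^\top\bb_l|>n/72\bigr)\le2e^{-n/(2\cdot72^2)}\le2p^{-9}.$$
There are $p(p+1)/2$ pairs and $p(p+1)p^{-9}<1$. We may therefore fix the vectors so that $|\bb_j^\top\bb_l|\le n/72$ for all $0\le j<l\le p$.

Let the $j$-th column of $\bA$ be $(2\bb_0+\bb_j)/3$. The entries of $\bA$ are $1/3$ or $1$, and $\amax=1$ because $\bb_1\ne-\bb_0$. Suppose that $\|\bx_{S^c}\|_1\le\|\bx_S\|_1$ with $|S|\le1$, so that $\|\bx\|_1\le2\|\bx\|_2$. Then $3\bA\bx=\sum_{j=0}^pz_j\bb_j$, where $\bz=(2\sum_jx_j,x_1,\dots,x_p)$ has $\|\bz\|_2\ge\|\bx\|_2$ and $\|\bz\|_1\le6\|\bx\|_2$. Thus
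$$\frac9n\|\bA\bx\|_2^2\ge\|\bz\|_2^2-\frac{\|\bz\|_1^2}{72}
\ge\frac12\|\bx\|_2^2,$$
which is RE$(1,1/18)$.

Let $P_j$ be the law of $\by=(y_1,\dots,y_n)$ when $\ws=s\be_j$, and let $\overline P$ be the law of independent Poisson counts with rates $\lambda_{0,i}+s$. Under $P_j$ the $i$-th rate lies in $[\lambda_{0,i},\lambda_{0,i}+s]$, so for every $\by$,
$$P_j(\by)\le\prod_ie^{-\lambda_{0,i}}\frac{(\lambda_{0,i}+s)^{y_i}}{y_i!}
=e^{ns}\,\overline P(\by)=\sqrt p\;\overline P(\by).$$
The $p$ events $E_j:=\{\|\widetilde\bw-s\be_j\|_2<s/2\}$ are disjoint. Hence $\sum_jP_j(E_j)\le\sqrt p$, and $P_j(E_j)\le1/\sqrt p$ for some $j$. It remains to note that $s/2=\sqrt{s\log p/(8n)}$. \hfill$\square$

\end{document}
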